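# Contextual Bandits in an Unknown Feature Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bandit problem with $S$ contexts and $K$ arms whose expected responses are $g(u_x,\theta_a)$. The link $g$ may be any known function, and the features $u_x$ and $\theta_a$ are never observed. We give an algorithm with regret $\tilde O(\sqrt{(S+K)T})$ times a polynomial in the metric entropy of the features and a star number of $g$, which is controlled by eluder dimensions. We also prove a converse. Among links of polylogarithmic entropy, this rate is attainable with all features hidden exactly when it is attainable with either side's features revealed. For Lipschitz contexts in $[0,1]^d$ the rate becomes $T^{(d+1)/(d+2)}+\sqrt{KT}$. The proof rests on a theorem for completing a matrix on an arbitrary set of permitted entries. That theorem also solves the generalized sorting problem on every graph with $O(n\log^8 n)$ comparisons.

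## 1 Introduction

A decision maker with many actions can learn quickly only if the actions are related. Bandit theory usually assumes that this relation is supplied as a feature vector for each arm, a kernel, or a metric. A platform with a large catalogue often has less. It may trust that users prefer nearby items, or items above some quality standard, while knowing the position of no user and no item.

Wanigasekara and Yu [1] asked whether such hidden structure can be exploited, and how much it costs to learn. Their algorithm estimates distances between arms, but its regret bound counts each near-optimal arm separately. In the worst case that bound is $\tilde O(K^{1/3}T^{2/3})$ even with two types of arm, which is also the rate for unrelated arms. We take up the question for general structure: *Which kinds of structure remain useful when the features that express them are hidden?*

**Contributions.** We prove three results.

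1. For any link $g$, we bound the regret by $\sqrt{(S+K)T}$ times a polynomial in the entropy and star parameters of $g$ (Theorem 5.1). Ignoring the structure gives $\sqrt{SKT}$. We assume no separation, incoherence or identifiability of the features.
2. The star condition is necessary even when the features of one side are revealed. This characterizes the links of polylogarithmic entropy that admit regret $\tilde O(\sqrt{(S+K)T})$ (Theorem 5.2).
3. A matrix of this form can be completed on an arbitrary pattern with a near-linear number of queries, all inside the pattern (Theorem 5.3). For the comparison link, this gives near-linear generalized sorting (Corollary 5.4).

These results are statistical. The algorithm uses exhaustive search, and we have not optimized the polynomial factors. The bounds are worst-case and do not recover the gap-dependent rates of [1].

**Related Work.** With known arm features, regret is governed by covering or zooming dimensions [2], the eluder dimension [3], or star numbers [4]. One can treat hidden features as parameters and apply a general reduction to regression [5]. This gives roughly $\sqrt{K(S+K)T}$, which is no better than ignoring the structure.

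Bounds additive in $S$ and $K$ are known for hidden clusters. When the contexts form $r$ groups with identical rewards, Lee et al. [6] obtain $\tilde O(\sqrt{r^3(S+K)T})$. Lu and Zhang [7] obtain the optimal $\tilde O(\sqrt{r(S+K)T})$, which for that model is sharper in $r$ than our general bound. For rank-$r$ rewards, Jedra et al. [8] obtain $\tilde O(r^{5/4}(S+K)^{3/4}\sqrt T)$ under incoherence and conditioning assumptions. These methods use equality of rows or spectral estimates, and a general link offers neither.

In generalized sorting, only the pairs joined in a given graph may be compared. The best worst-case bounds known to us are $\tilde O(n^{3/2})$ comparisons [9] and $\tilde O(\sqrt{n|E|})$ for a graph with edge set $E$ [10]. We follow [10] in first predicting the edge directions and then applying the algorithm of [11]. Our improvement is in the prediction.

We borrow several ideas. The star number and its control of disagreement regions come from Hanneke and Yang [12], and a real-valued version appears in [4]. The leave-one-out step in Lemma A.3 is of the kind used by Hanneke [13]. Confining a large unknown set by means of a short description is the idea behind graph containers [14]. Grouping contexts by frequency follows [6, 7]. Our new step is to construct containers for the errors of a fitted matrix and to learn them from the few errors that can be observed.

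## 2 Problem Statement

In each trial $t\in[T]$, where $T\ge2$, a context $x_t\in[S]$ is drawn independently from an unknown distribution $\nu$. The algorithm sees $x_t$, plays $a_t\in[K]$, and observes $M(x_t,a_t)$ plus independent, centred, 1-sub-Gaussian noise. The noise law may depend on the pair. The matrix $M\in[0,1]^{S\times K}$ is unknown.

Each pair has a known cost $c(x,a)\in[0,1]$, which may be zero. The expected reward is $f_a(x)=M(x,a)-c(x,a)$, and the regret is
$$R(T)=\sum_{t=1}^T\Big(\max_a f_a(x_t)-f_{a_t}(x_t)\Big).$$

The algorithm knows a link $g:\mathcal U\times\mathcal V\to\mathbb R$ and a tolerance $\tau\in(0,1]$. There are unknown features $u_x\in\mathcal U$ and $\theta_a\in\mathcal V$ with
$$|M(x,a)-g(u_x,\theta_a)|\le\tau\quad\text{for all }x,a.\tag{1}$$
Knowing the link amounts to knowing a function class. For example, suppose that responses are an unknown Lipschitz function of a latent arm position, as in [1]. Then $\mathcal U$ is the class of Lipschitz functions and $g(u,v)=u(v)$.

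**Entropy.** Let $\mathcal U_0\subseteq\mathcal U$ be a $\tau$-net for the distance $\sup_v|g(u,v)-g(u',v)|$, and define $\mathcal V_0\subseteq\mathcal V$ symmetrically. An integer $h\ge1$ bounds the *entropy at scale $\tau$* if both nets can be chosen with at most $e^h$ elements.

**Stars.** A *$(\beta,\kappa)$-star of size $n$* consists of $u_1,\dots,u_n\in\mathcal U$, $v_1,\dots,v_n\in\mathcal V$ and reals $y_1,\dots,y_n$ such that $|g(u_i,v_i)-y_i|>\kappa\beta$ for all $i$, and one of the following holds:

- $|g(u_i,v_j)-y_j|\le\beta$ for all $i\ne j$ (an *arm-centred* star);
- $|g(u_i,v_j)-y_i|\le\beta$ for all $i\ne j$ (a *context-centred* star).

A star is thus a submatrix that becomes nearly diagonal after a constant is subtracted from each column, or from each row. For an integer $s\ge1$ and a real $\kappa\ge1$, we call $g$ *$(s,\kappa)$-regular at scale $\tau$* if every $(\beta,\kappa)$-star with $\beta\ge\tau$ has size at most $s$.

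## 3 Algorithm Intuition

An oracle that knows the arm features can use phased elimination. For each context it measures a few surviving arms, predicts the others, and discards those that are clearly worse. Regret stays small because precise measurements are spent only on nearly optimal arms.

Without features, the same plan requires us to predict $M$ on the set $\Omega$ of surviving pairs while measuring only inside $\Omega$. We do not control the shape of $\Omega$, and its entries need not determine the features.

Fitting features to $\tilde O(S+K)$ random entries gives a matrix $F$ that is accurate on most of $\Omega$. This is not enough, since $F$ could be wrong on the best arm of every context. If $D$ arms survive per context, pushing the error rate below $1/D$ by random sampling takes about $D(S+K)$ measurements, as many as measuring all of $\Omega$.

**Locating the Errors.** We instead look for a quarter of $\Omega$ that contains nearly all errors of $F$. We accept $F$ on the rest and repeat on that quarter.

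Suppose that $S=K$, that every row and column has $D$ entries, and that each row has one error. Then $\tilde O(K)$ random measurements reveal only $\tilde O(K/D)$ errors. We use some of them to select $\tilde O(K/D)$ *anchor* columns, and we measure these in full.

Each guess for the anchors' features restricts the possible features of the rows, and so determines a set of entries on which $F$ is in doubt. Context-centred stars are small, so every guess gives a small set. Arm-centred stars are small, so the correct guess gives a set containing most errors. There are only $\exp(\tilde O(K/D))$ guesses, so the other observed errors suffice to choose a good one. The chosen guess need not resemble the true features.

## 4 Algorithm Statement

We first state the subroutine COMPLETE. Its inputs are a pattern $\Omega\subseteq[S]\times[K]$, an accuracy $\xi\ge\tau$, a real $w\in(0,S]$, and an integer $\Gamma$ of logarithmic size. It queries, in batches, a fixed table $Y$ such that
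$$|Y(x,a)-g(u_x,\theta_a)|\le\xi\ \text{ on }\Omega,\qquad\text{for some }u_x\in\mathcal U_0,\ \theta_a\in\mathcal V_0.\tag{2}$$
All entries of $\Omega$ start *open*. The subroutine runs stages, each consisting of the next four rules, until none is open.

**Row Selection Rule.** Let $D$ be the least power of two such that no row has more than $D$ open entries. Call the rows with more than $D/2$ open entries *active*. Let $R$ be their number and $G$ their set of open entries, so that
$$RD/2<|G|\le RD,\qquad D\le 2K.$$
If $R\le w/\Gamma$, *abandon* these rows, remove their entries, and end the stage. Otherwise, if $|G|\le K$, query all of $G$, close it with the prediction $\hat Y=Y$, and end the stage.

In the remaining case, cut each column of $G$ into as few *strips* as possible with at most $\lceil|G|/K\rceil$ entries each. There are at most $2K$ strips, each of size at most $2|G|/K$. Set
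$$\rho=\frac{|G|}{128\,s\Gamma K},\qquad m=\Big\lceil\frac{2^{11}s^2\Gamma K}{D}\Big\rceil,\qquad N=64hm,\qquad\beta=4\kappa\xi .$$
Random entries below are drawn independently and uniformly from $G$, and are counted with multiplicity.

**Fitting and Flagging Rule.** Query $2^{13}s\Gamma(h(S+K)+\Gamma)$ random entries. Find $\hat u_x\in\mathcal U_0$ and $\hat\theta_a\in\mathcal V_0$ such that $F(x,a)=g(\hat u_x,\hat\theta_a)$ is within $\xi$ of all the answers. Such features exist by (2). An entry of $G$ is a *misfit* if $|Y-F|>\xi$ there, and an *error* if $|Y-F|>5\kappa^2\xi$.

Query $1536\,s\Gamma^2K$ further random entries. Flag each strip in which at least $6\Gamma$ of these draws are misfits. Let the *deferred set* $C$ be the union of the flagged strips.

**Search via Anchors.** Repeat the following pass at most $\Gamma$ times.

1. Query $\lceil2(m+N)|G|\Gamma^2/w\rceil$ random entries, and list the draws that are errors outside $C$. If there are fewer than $m+N$, stop the search.
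2. The strips $P_1,\dots,P_m$ of the first $m$ listed errors are the *anchors*. Let $a_1,\dots,a_m$ be their columns. A row is *crowded* if it meets more than $32\Gamma mD/K$ anchors. Query every anchor entry that lies in an uncrowded row.
3. For each *guess* $z\in\mathcal V_0^m$, define
$$U_x(z)=\{u\in\mathcal U_0:\ |g(u,z_k)-Y(x,a_k)|\le\xi\text{ whenever row }x\text{ meets }P_k\},$$
$$\operatorname{dev}_z(x,a;v)=\max_{u\in U_x(z)}|g(u,v)-F(x,a)|,$$
where an empty maximum is zero. Call $v\in\mathcal V_0$ *plausible* for a strip if $\operatorname{dev}_z(x,a;v)>\beta$ for at most $2\rho$ of its entries in uncrowded rows. The *suspect set* $W(z)\subseteq G$ consists of all entries in crowded rows, together with every other entry $(x,a)$ such that $\operatorname{dev}_z(x,a;v)>\kappa\beta$ for some $v$ plausible for its strip.
4. Choose $\hat z$ so that $W(\hat z)$ contains as many as possible of the next $N$ listed errors. Add $W(\hat z)$ to $C$.

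**Closing Rule.** Close the entries of $G\setminus C$ with the prediction $\hat Y=F$. The entries of $C$ stay open.

Let $Q=\lceil C_0s^2h\Gamma^3(S+K)/w\rceil$, where $C_0$ is a large absolute constant. COMPLETE halts with arbitrary output if it is about to use more than $3\Gamma^3$ batches, or more than $Q$ queries from one row in one batch. It does the same if no fit exists, which can happen only when (2) fails.

**Arm Elimination Rule.** The bandit algorithm uses
$$\Gamma=\lceil10\log_2(2SKT^2)\rceil,\qquad \varepsilon=\max\Big\{24\kappa^2\tau,\ \Gamma^4\kappa^2s\sqrt{h(S+K)/T}\Big\}.$$
If $\varepsilon>1/2$, it plays arbitrarily. Otherwise it spends $\lceil12S\Gamma/\varepsilon\rceil$ trials computing empirical context frequencies $\hat\nu$. It plays arbitrarily at contexts with $\hat\nu(x)<\varepsilon/S$, and groups the others by the value of $\lfloor\log_2\hat\nu(x)\rfloor$.

Each group runs separately, on the trials that fall in it. Consider a group of $S'$ contexts, and let $\Omega_1$ contain all its context-arm pairs. For $k=1,2,\dots$, as long as $\eta_k=2^{-k}\ge\varepsilon$, phase $k$ runs COMPLETE on $\Omega_k$ with
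$$\xi_k=\eta_k/(6\kappa^2),\qquad w_k=\varepsilon S'/\eta_k .$$
Write $Q_k$ for the corresponding value of $Q$.

A query is answered by averaging $n_k=\lceil32\Gamma/\xi_k^2\rceil$ observations of that pair, and the answer is reused within the phase. Each batch is allotted $16S'Q_kn_k$ trials of the group, and unfinished queries receive arbitrary answers. A context with no pending query plays any of its arms in $\Omega_k$.

To form $\Omega_{k+1}$, each row keeps those of its arms whose estimate $\hat Y-c$ is within $2\eta_k$ of its best estimate. Abandoned rows keep all their current arms. After the last phase, each context plays any surviving arm.

## 5 Performance Guarantees

**Theorem 5.1.** *Suppose that (1) holds, and that at scale $\tau$ the link is $(s,\kappa)$-regular with entropy at most $h$. For all features, costs and context distributions,*
$$\mathbb E[R(T)]=O\Big(\kappa^2s\sqrt{h(S+K)T}\,\log^5(SKT)+\kappa^2\tau T\log(SKT)\Big).$$

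When the model is exact we may take $\tau=1/T$, and the second term is negligible. The same bound holds if $g$ is only known to belong to a list of $e^h$ such links. We then include the link in the fit and in each guess, which changes only constants in two union bounds.

In the next theorem the model is exact and the noise is standard Gaussian. The worst case is taken over features, costs, context distributions, and the two links $g$ and $1-g$.

**Theorem 5.2.** *Let $g$ take values in $[0,1]$ and have entropy polylogarithmic in $1/\tau$. The following are equivalent.*

*(a) At every scale $\tau\le1/2$, the link is $(s,\kappa)$-regular with $s$ and $\kappa$ polylogarithmic in $1/\tau$.*

*(b) With all features hidden, the minimax regret is at most $\sqrt{(S+K)T}\operatorname{polylog}(SKT)$.*

*(c) The same bound holds when the arm features are revealed, and also when the context features are revealed.*

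Hiding both sides therefore creates no obstacle beyond those met when hiding one side at a time. Both theorems rest on the following guarantee.

**Theorem 5.3.** *Let $g$ be $(s,\kappa)$-regular at scale $\xi$, let $|\mathcal U_0|,|\mathcal V_0|\le e^h$, and assume (2). Let $\delta\in(0,1/2]$ and $\Gamma\ge10\log_2(2SK/\delta)$. For every pattern $\Omega$, COMPLETE queries only entries of $\Omega$. It uses at most $3\Gamma^3$ batches, each with $O(s^2h\Gamma^3(S+K)/w)$ queries per row. With probability at least $1-\delta$, it abandons at most $w$ rows, and $|\hat Y-Y|\le5\kappa^2\xi$ on all but $w$ entries of $\Omega$ in the other rows.*

We now give examples. Their regularity is verified in Appendix D.

**Bounded Eluder Dimension.** Suppose that the classes $\{g(u,\cdot)\}$ and $\{g(\cdot,v)\}$ both have $\tau$-eluder dimension at most $d_E\ge1$. Then $g$ is $(d_E+1,3\sqrt{d_E})$-regular. For an exact model and $\tau=1/T$, the regret is $\tilde O(d_E^2\sqrt{h(S+K)T})$.

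**Unknown Positions in Euclidean Space.** Let $\mathcal U=\mathcal V=[-1,1]^r$, and let $g$ be $\varphi(\|u-v\|_2)$ or $\varphi(\langle u,v\rangle)$, where
$$|y-y'|/B\le|\varphi(y)-\varphi(y')|\le|y-y'|.$$
Then $g$ is $(2r+3,13B\sqrt r)$-regular at every scale, and $h=O(r\log(2r/\tau))$. The regret is $\tilde O(B^2r^{5/2}\sqrt{(S+K)T})$.

The distance link includes the function $1-L|u-v|$ studied in [1]. The inner product link includes every rank-$r$ matrix with entries in $[0,1]$, the case asked about in [8].

**Finite Types and Lipschitz Arm Spaces.** Let $\mathcal V$ be a metric space in which at most $p\ge2$ points can be pairwise more than $\tau$ apart. Let $\mathcal U$ be the 1-Lipschitz functions from $\mathcal V$ to $[0,1]$, with $g(u,v)=u(v)$. This link is $(p,5)$-regular at scale $\tau$. For $\Theta\ge2$ types we have $p=\Theta$ and $h=O(\Theta\log(2/\tau))$. For $\mathcal V=[0,1]^q$, both $p$ and $h$ are $O_q(\tau^{-q})$.

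**Lipschitz Contexts.** Let contexts have any distribution on $[0,1]^d$, and let costs be zero. Suppose that $M(x,a)=g(u_x,\theta_a)$ is $L$-Lipschitz in $x$. With $s,\kappa,h$ taken at scale $T^{-1/(d+2)}$, the regret is
$$\tilde O_{L,d}\Big(\kappa^2s\sqrt h\,\big(T^{\frac{d+1}{d+2}}+\sqrt{KT}\big)\Big).\tag{3}$$
The two terms are the rates of a two-armed nonparametric bandit and of a $K$-armed bandit without contexts. Learning each arm separately gives $K^{1/(d+2)}T^{(d+1)/(d+2)}$.

**Unknown Order.** The link $g(u,v)=\mathbb I(v\ge u)$ describes a user who accepts any item that meets her standard. It is $(2,1)$-regular at every scale. Replacing features by their ranks gives $h=\lceil\ln(S+K)\rceil$, so the regret is $\tilde O(\sqrt{(S+K)T})$ for arbitrary costs. Applying Theorem 5.3 to this link gives the following.

**Corollary 5.4.** *Let a known graph on $n$ vertices have an unknown acyclic orientation. With $O(n\log^8n)$ edge queries, a randomized algorithm predicts all but $n$ edge directions correctly with high probability. If the orientation contains a directed Hamiltonian path, then $O(n\log^8n)$ queries suffice to find it with high probability.*

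The second statement is the generalized sorting problem. Ordinary sorting shows that $\Omega(n\log n)$ queries can be necessary.

## A Proof Sketch

The following lemmas concern one stage that reaches the fitting rule, conditioned on all earlier stages. We ignore the halting limits until Appendix C. In Appendices A to C, $u_x$ and $\theta_a$ denote the features in (2).

The first two lemmas show that the deferred set is small.

**Lemma A.1.** *With probability at least $1-(2K+1)e^{-\Gamma}$, the flagged strips contain at most $|G|/8$ entries, and every unflagged strip has at most $\rho$ misfits.*

We denote this event by $\mathcal G$.

**Lemma A.2.** *For all anchors and every guess $z$, we have $|W(z)|\le|G|/(8\Gamma)$.*

The next two show that the deferred set contains nearly all errors.

**Lemma A.3.** *Assume $\mathcal G$, and let $E$ be a nonempty set of errors in unflagged strips. Let the anchors be the strips of $m$ independent uniform draws from $E$, and let $z^*=(\theta_{a_1},\dots,\theta_{a_m})$. Then $\mathbb E|E\setminus W(z^*)|\le|E|/8$.*

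**Lemma A.4.** *Assume $\mathcal G$. With probability at least $1-(SK+\Gamma)2^{-\Gamma}$, at most $w/\Gamma^2$ errors lie outside $C$ when the search ends.*

## B Proof of Lemmas

**Proof of Lemma A.1.** There are at most $e^{h(S+K)}$ candidates for $F$. A candidate with more than $|G|/(2^{13}s\Gamma)$ misfits agrees with the whole first sample with probability at most $e^{-h(S+K)-\Gamma}$. So, except with probability $e^{-\Gamma}$, the fit has at most $|G|/(2^{13}s\Gamma)=\rho K/64$ misfits.

The second sample has size $12\Gamma|G|/\rho$. A strip with more than $\rho$ misfits receives more than $12\Gamma$ misfit draws in expectation. A strip with at most $\rho/4$ misfits receives at most $3\Gamma$. By Chernoff's bound, except with probability $2Ke^{-\Gamma}$, every strip of the first kind is flagged and none of the second kind is.

In that case at most $(\rho K/64)/(\rho/4)=K/16$ strips are flagged. Each has at most $2|G|/K$ entries. ∎

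**Proof of Lemma A.2.** The anchors have at most $2m|G|/K$ entries, counted with multiplicity. Hence at most $|G|/(16\Gamma D)$ rows are crowded, and they contain at most $|G|/(16\Gamma)$ entries of $G$.

Fix a strip, in column $a$, and let $X$ be the set of uncrowded rows of its suspect entries. For each $x\in X$, choose a plausible $v'_x$ and a feature $u'_x\in U_x(z)$ with
$$|g(u'_x,v'_x)-F(x,a)|>\kappa\beta .$$
Draw an arc from $x$ to $y\in X\setminus\{x\}$ if $\operatorname{dev}_z(y,a;v'_x)>\beta$. By plausibility, at most $2\rho$ rows of $X$ satisfy this inequality, and $x$ itself is one of them. So every out-degree is at most $2\rho-1$.

If $X$ is nonempty, the underlying graph has average degree at most $4\rho-2$. By Turán's theorem it has an independent set $I$ with $|I|\ge|X|/(4\rho)$. For distinct $x,y\in I$,
$$|g(u'_y,v'_x)-F(y,a)|\le\operatorname{dev}_z(y,a;v'_x)\le\beta .$$
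Thus $I$ indexes a context-centred $(\beta,\kappa)$-star with centres $F(y,a)$. Regularity gives $|I|\le s$, so $|X|\le4s\rho$.

Summing over at most $2K$ strips gives $8sK\rho=|G|/(16\Gamma)$. Adding the crowded rows proves the lemma. ∎

**Proof of Lemma A.3.** Draw one more uniform entry from $E$, with strip $P_{m+1}$ and column $a_{m+1}$. It suffices to show that this entry lies in $W(z^*)$ with probability at least $7/8$. The strips $P_1,\dots,P_{m+1}$ are independent and identically distributed.

Fix an active row $x$. Call $k\in[m+1]$ *free at $x$* if $x$ meets $P_k$ and some $u\in\mathcal U_0$ satisfies
$$|g(u,\theta_{a_k})-g(u_x,\theta_{a_k})|>2\kappa\xi,$$
$$|g(u,\theta_{a_j})-g(u_x,\theta_{a_j})|\le2\xi\quad\text{for every }j\ne k\text{ such that }x\text{ meets }P_j .$$
The indices free at $x$, with one witness $u$ each, form an arm-centred $(2\xi,\kappa)$-star with centres $g(u_x,\theta_{a_k})$. So there are at most $s$ of them. By exchangeability, $m+1$ is free at $x$ with probability at most $s/(m+1)$.

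Since $R<2|G|/D$, the expected number of rows at which $m+1$ is free is at most
$$\frac{Rs}{m+1}\le\frac{2|G|s}{D}\cdot\frac{D}{2^{11}s^2\Gamma K}=\frac\rho8 .$$
By Markov's inequality, with probability at least $7/8$ there are at most $\rho$ such rows. Assume this, and write $a=a_{m+1}$.

We claim that $\theta_a$ is plausible for $P_{m+1}$. Take $(x,a)\in P_{m+1}$ such that the entry is not a misfit and $m+1$ is not free at $x$. Let $u\in U_x(z^*)$. By (2), $|g(u,\theta_{a_j})-g(u_x,\theta_{a_j})|\le2\xi$ for every anchor $P_j$ that $x$ meets. As $m+1$ is not free at $x$,
$$\begin{aligned}|g(u,\theta_a)-F(x,a)|&\le|g(u,\theta_a)-g(u_x,\theta_a)|+|g(u_x,\theta_a)-Y(x,a)|+|Y(x,a)-F(x,a)|\\&\le2\kappa\xi+2\xi\le\beta .\end{aligned}$$
The strip is unflagged, so it has at most $\rho$ misfits. Hence at most $2\rho$ of its entries have $\operatorname{dev}_{z^*}(x,a;\theta_a)>\beta$, which proves the claim.

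Now let $(x,a)$ be the drawn error. If $x$ is crowded, the entry lies in $W(z^*)$ by definition. Otherwise, (2) gives $u_x\in U_x(z^*)$, and so
$$\operatorname{dev}_{z^*}(x,a;\theta_a)\ge|Y(x,a)-F(x,a)|-\xi>4\kappa^2\xi=\kappa\beta .$$
The entry again lies in $W(z^*)$. ∎

**Proof of Lemma A.4.** Consider one pass, and let $E$ be the set of errors outside $C$ at its start. If $|E|>w/\Gamma^2$, step 1 lists at least $2(m+N)$ errors in expectation. It then stops the search with probability at most $e^{-(m+N)/4}\le2^{-\Gamma}$.

Condition on the search not stopping. The first $m+N$ listed errors are independent and uniform on $E$. The sets $W(z)$ are determined by the first $m$, so they are independent of the next $N$.

We apply Hoeffding's inequality to each of the at most $e^{hm}$ guesses. Except with probability
$$2e^{hm}e^{-N/32}=2e^{-hm}\le1/8,$$
the fraction of these $N$ errors in $W(z)$ is within $1/8$ of $|E\cap W(z)|/|E|$ for every $z$. On that event, $|E\setminus W(\hat z)|\le|E\setminus W(z^*)|+|E|/4$. By Lemma A.3,
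$$\mathbb E|E\setminus W(\hat z)|\le\Big(\frac18+\frac14+\frac18\Big)|E|=\frac{|E|}2 .$$

Let $Z_i$ be the number of errors outside $C$ after $i$ passes, or zero if step 1 has stopped the search. We have shown that $\mathbb EZ_{i+1}\le\mathbb EZ_i/2$, so $\mathbb P(Z_\Gamma\ge1)\le SK2^{-\Gamma}$. Adding the probabilities of a premature stop in each of the $\Gamma$ passes proves the lemma. ∎

## C Bounding Probability of Bad Events

**Proof of Theorem 5.3.** We first bound the number of queries from one row in one batch. A stage makes queries only if $R>w/\Gamma$, and a random entry falls in a given row with probability at most $D/|G|\le2/R$. The loads are as follows.

- Querying all of $G$ when $|G|\le K$ has load at most $D\le2K\Gamma/w$.
- Fitting and flagging have expected load $O(sh\Gamma^3(S+K)/w)$.
- Step 1 has expected load at most $2(m+N)D\Gamma^2/w+2=O(s^2h\Gamma^3K/w+1)$.
- Step 2 has load at most $32\Gamma mD/K=O(s^2\Gamma^2)$.

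Since $w\le S$, a large $C_0$ makes each of these at most $Q/6$ and gives $Q\ge\Gamma$. A binomial variable with mean at most $Q/6$ exceeds $Q$ with probability at most $2^{-Q}$. Each of the at most $\Gamma+2$ random batches of a stage therefore overloads some row with probability at most $S2^{-\Gamma}$.

Call a stage *good* if no row is overloaded and the conclusions of Lemmas A.1 and A.4 hold whenever they apply. Given the past, a stage fails to be good with probability at most $6\Gamma SK2^{-\Gamma}$.

In a good stage that reaches the fitting rule, Lemmas A.1 and A.2 give
$$|C|\le\frac{|G|}8+\Gamma\cdot\frac{|G|}{8\Gamma}\le\frac{RD}4 .$$
Afterwards, fewer than $R/2$ rows have more than $D/2$ open entries. A stage that ends at the row selection rule leaves no such row.

So, while all stages are good, each value of $D$ lasts at most $\log_2S+1\le\Gamma$ stages. There are at most $\log_2K+2\le\Gamma$ values of $D$, hence at most $\Gamma^2$ stages. Each uses at most $2+2\Gamma\le3\Gamma$ batches, so the halting limits are not exceeded.

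Rows are abandoned at most once for each value of $D$, so at most $w$ are abandoned. Each stage closes at most $w/\Gamma^2$ errors, so at most $w$ are closed in total.

Finally, $\Gamma\ge20$ and $2SK\le\delta2^{\Gamma/10}$. The probability of a bad stage is thus at most
$$6\Gamma^3SK2^{-\Gamma}\le3\Gamma^32^{-0.9\Gamma}\delta\le\delta.\qquad∎$$

## D Final Regret Calculation

**Proof of Theorem 5.1.** Each trial has regret at most 2, so the bound is immediate if $\varepsilon>1/2$. Assume $\varepsilon\le1/2$. Since $\varepsilon\ge T^{-1/2}$, there are at most $\Gamma$ groups and at most $\Gamma$ phases per group.

*Grouping.* By Bernstein's inequality, except with probability $2Se^{-\Gamma}\le T^{-2}$,
$$|\hat\nu(x)-\nu(x)|\le\frac{\nu(x)}4+\frac{\varepsilon}{4S}\quad\text{for all }x.$$
Assume this. The discarded contexts then have total probability at most $2\varepsilon$, and every other context satisfies $3/5\le\nu(x)/\hat\nu(x)\le5/3$. In a group of size $S'$, the conditional probabilities $\nu'(x)$ therefore lie in $[1/(8S'),8/S']$. The initial trials and the discarded contexts cost $O(S\Gamma/\varepsilon+\varepsilon T)$.

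*One phase.* Fix a group and condition on the past at the start of phase $k$. Draw in advance the $n_k$ observations that would answer each query, and let $Y$ be the table of their averages. Except with probability $2SKe^{-\Gamma}\le T^{-2}$, we have $|Y-M|\le\xi_k/4$ throughout.

Moving both features in (1) to their nets gives an approximation of $M$ within $3\tau$. Since $\xi_k\ge4\tau$, condition (2) holds with $\xi=\xi_k$. The table is independent of the subroutine's random choices, so Theorem 5.3 applies with $\delta=T^{-2}$.

The actual run agrees with the run on $Y$ if every context arrives at least $Q_kn_k$ times during every batch. The expected number of arrivals is at least $2Q_kn_k$, so this fails with probability at most $3\Gamma^3Se^{-\Gamma}\le T^{-2}$.

Call a row *spoiled in phase $k$* if it is abandoned or has an entry of $\Omega_k$ with $|\hat Y-M|>\eta_k$. We have $5\kappa^2\xi_k+\xi_k/4\le\eta_k$. So, except with probability $3T^{-2}$, at most $2w_k$ rows are spoiled in phase $k$. Their total $\nu'$-probability is at most $16\varepsilon/\eta_k$.

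*Surviving arms.* Suppose that a row is not spoiled before phase $k$. By induction it retains an optimal arm in $\Omega_k$, and all its arms in $\Omega_k$ have regret at most $4\eta_{k-1}=8\eta_k$. For $k=1$ this holds because regret is at most 2.

The sets $\Omega_k$ only shrink. A row first spoiled in phase $j$ therefore has regret at most $8\eta_j$ from then on. The expected regret of a trial of this group in phase $k$ is at most
$$8\eta_k+\sum_{j<k}\frac{16\varepsilon}{\eta_j}\cdot8\eta_j+\frac{6\Gamma}{T^2}=8\eta_k+O(\varepsilon\Gamma).$$
After the last phase the same estimate holds with $\eta_k<\varepsilon$.

*Summation.* The number of trials of the group in phase $k$ is at most
$$3\Gamma^3\cdot16S'Q_kn_k=O\Big(\frac{\Gamma^7\kappa^4s^2h(S+K)}{\varepsilon\eta_k}\Big).$$
Multiply by $8\eta_k$, sum over phases and groups, and add $O(\varepsilon\Gamma)$ for each trial. This gives
$$\mathbb E[R(T)]=O\Big(\varepsilon\Gamma T+\frac{\Gamma^9\kappa^4s^2h(S+K)}{\varepsilon}\Big).$$
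Substituting $\varepsilon$ proves the theorem. ∎

**Bounded Eluder Dimension.** The $\tau$-eluder dimension [3] is the greatest length of a sequence of points with the following property for some $\tau'\ge\tau$. At each point, two functions of the class differ by more than $\tau'$, while their Euclidean distance on the earlier points is at most $\tau'$.

Take an arm-centred $(\beta,3\sqrt{d_E})$-star of size $n=d_E+2$. For $j<n$, the functions $g(u_j,\cdot)$ and $g(u_n,\cdot)$ differ by at most $2\beta$ at each of $v_1,\dots,v_{j-1}$, and by more than $2\beta\sqrt{d_E}$ at $v_j$. So $v_1,\dots,v_{n-1}$ has the property with $\tau'=2\beta\sqrt{d_E}$, a contradiction. Context-centred stars are symmetric.

**Unknown Positions in Euclidean Space.** Both links are symmetric, so consider an arm-centred $(\beta,13B\sqrt r)$-star of size $n$. Let $d_{ij}$ be $\langle u_i,v_j\rangle$ or $\|u_i-v_j\|_2$, as appropriate, and put $\gamma=2B\beta$. For distinct $i,j<n$,
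$$|d_{ij}-d_{nj}|\le\gamma,\qquad|d_{jj}-d_{nj}|>6\sqrt r\,\gamma .$$
For inner products, the matrix $A_{ij}=d_{ij}-d_{nj}$ has rank at most $r$.

For distances, take
$$A_{ij}=d_{ij}^2-d_{nj}^2=\|u_i\|^2-\|u_n\|^2-2\langle u_i-u_n,v_j\rangle,$$
which has rank at most $r+1$. Here $|A_{ij}|\le\gamma(2d_{nj}+\gamma)$ for $i\ne j$. Also $d_{jj}+d_{nj}\ge\max\{d_{nj},\gamma\}\ge(2d_{nj}+\gamma)/3$, so $|A_{jj}|\ge2\sqrt r\,\gamma(2d_{nj}+\gamma)$.

In both cases, dividing each column by its diagonal entry gives a matrix of order $k=n-1$ with unit diagonal. Its other entries are at most $1/(2\sqrt r)$ in absolute value. As in [15], the inequality $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|_F^2$ gives
$$k^2\le(r+1)\Big(k+\frac{k^2}{4r}\Big)\le(r+1)k+\frac{k^2}2 .$$
Hence $n\le2r+3$.

To represent a rank-$r$ matrix with entries in $[0,1]$, choose $r$ columns of maximal volume. By Cramer's rule every column is a combination of them with coefficients in $[-1,1]$.

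**Finite Types and Lipschitz Arm Spaces.** Take a $(\beta,5)$-star of size at least 3, and distinct indices $i,j,k$. If the star is context-centred, then $|u_j(v_j)-u_j(v_i)|>4\beta$. If it is arm-centred, the 2-Lipschitz function $|u_j-u_k|$ exceeds $4\beta$ at $v_j$ and is at most $2\beta$ at $v_i$. Either way, $v_i$ and $v_j$ are more than $\beta\ge\tau$ apart, so the size is at most $p$.

**Lipschitz Contexts.** Partition $[0,1]^d$ into $S=O_{L,d}(\tau^{-d})$ cells of diameter at most $\tau/L$, and treat each cell as a context. The conditional mean responses satisfy (1) with the feature of any point of the cell. Variation within a cell is bounded extra noise, which changes only constants. Ignoring the position within the cell costs at most $\tau T$. Taking $\tau=T^{-1/(d+2)}$ in Theorem 5.1 gives (3).

**Unknown Order.** In an arm-centred $(\beta,1)$-star, $g(u_j,v_j)\ne g(u_i,v_j)$ for all $i\ne j$. The threshold $v_j$ thus separates $u_j$ from all other $u_i$, so $u_j$ is their strict minimum or strict maximum. The size is at most 2. The same argument applies to the $v_i$ in a context-centred star.

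**Proof of Corollary 5.4.** Give each vertex its rank in a topological order, as both its row feature and its column feature. Let $\Omega$ contain one ordered pair for each edge, and let $Y(x,a)=\mathbb I(\theta_a\ge u_x)$. A query to $Y$ is an edge query.

Take $\xi=1/10$, $s=2$, $\kappa=1$, $h=\lceil\ln n\rceil$ and $\delta=n^{-2}$, so that $\Gamma=O(\log n)$. Predictions lie in $\{0,1\}$, and any prediction within $5\xi$ of $Y$ is correct.

Starting with all rows, run COMPLETE on the $S_j$ remaining rows with $w=S_j/2$, and repeat on the abandoned rows. With high probability, $S_{j+1}\le S_j/2$ each time. There are then at most $\log_2n+1$ runs and at most $\sum_jS_j/2\le n$ wrong predictions. Each run uses
$$S_j\cdot O(h\Gamma^6n/S_j)=O(n\log^7n)$$
queries. This proves the first statement.

For the second, we use the following result of Lu, Ren, Sun and Zhang [11]. Given a generalized sorting instance and a predicted orientation with $w$ wrong edges, a randomized algorithm finds the Hamiltonian path with $O(n\log n+w)$ queries with high probability. Here $w\le n$. ∎

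## E Lower Bound

**Lemma E.1.** *Let $g$ take values in $[0,1]$, let $n\ge16$ and $\alpha\in(0,1]$, and let $u_0,\dots,u_n$ and $v_0,\dots,v_n$ be features. For $i,j\in[n]$, define either*

*(I) $\Delta_{ij}=g(u_i,v_j)-g(u_0,v_j)$, or (II) $\Delta_{ij}=g(u_i,v_j)-g(u_i,v_0)$.*

*Suppose that $\alpha\le\Delta_{ii}\le2\alpha$, and that $|\Delta_{ij}|\le\alpha/\sqrt n$ for $i\ne j$. Then for some $S,K$ with $S+K=3n$, and for $T=\lfloor n^2/(20\alpha^2)\rfloor$, the minimax regret is at least $\frac1{33}\sqrt{n(S+K)T}$. This holds with the arm features revealed in case (I), and with the context features revealed in case (II).*

*Proof.* Contexts are uniform in both constructions. We use that $\sum_i\Delta_{ij}^2\le5\alpha^2$ for every $j$. Write $N_{x,a}$ for the number of plays of the pair $(x,a)$.

*Case (I).* Take $K=n$ and $S=2n$. Arm $j$ has feature $v_j$ and cost $g(u_0,v_j)$. Context $x$ has feature $u_{I_x}$, where the $I_x$ are independent and uniform on $[n]$. Arm $I_x$ is optimal at $x$ by a margin of at least $\alpha/2$.

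Fix $x$ and the labels of the other contexts. Let $\mathbb P_i$ be the law of the history when $x$ has feature $u_i$, for $0\le i\le n$. By the chain rule,
$$\frac1n\sum_{i=1}^n\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac1{2n}\sum_{j}\mathbb E_0[N_{x,j}]\sum_i\Delta_{ij}^2\le\frac{5\alpha^2T}{2nS}\le\frac18 .$$

*Case (II).* Take $S=n$ and $K=2n$. Context $i$ has feature $u_i$, and every arm costs $g(u_i,v_0)$ there. Choose distinct arms $A_1,\dots,A_n$ uniformly at random. Give $A_i$ the feature $v_i$, and give all other arms $v_0$. Arm $A_i$ is optimal at context $i$ by a margin of at least $\alpha/2$.

Fix $i$ and all $A_j$ with $j\ne i$. Then $A_i$ is uniform on $n+1$ arms. Let $\mathbb P_a$ be the law when $A_i=a$, and let $\mathbb P_0$ be the law when all these $n+1$ arms have feature $v_0$. Then
$$\frac1{n+1}\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=\frac1{2(n+1)}\sum_x\Delta_{xi}^2\sum_a\mathbb E_0[N_{x,a}]\le\frac{5\alpha^2T}{2n^2}\le\frac18 .$$

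In both cases, Pinsker's and Jensen's inequalities bound the average total variation distance from $\mathbb P_0$ by $1/4$. The current context is independent of the past. So whenever the fixed context arrives, the algorithm plays its optimal arm with average probability at most $1/n+1/4\le1/2$.

The average regret is therefore at least $\alpha T/4$. Since $T\ge n^2/(22\alpha^2)$ and $S+K=3n$, this is at least $\frac1{33}\sqrt{n(S+K)T}$. ∎

**Proof of Theorem 5.2.** The links $g$ and $1-g$ have the same entropy and regularity. So Theorem 5.1 with $\tau=1/T$ shows that (a) implies (b). Revealed features can be ignored, so (b) implies (c).

Assume (c). Let $\tau\le1/2$, and suppose that there is a $(\beta,J)$-star of size $J\ge2$ with $\beta\ge\tau$. Relabel its last index as $0$. Form $\Delta$ as in (I) if the star is arm-centred, and as in (II) otherwise. Then $|\Delta_{ij}|\le2\beta$ for $i\ne j$, and $(J-1)\beta<|\Delta_{ii}|\le1$.

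By the pigeonhole principle, there are
$$n\ge\frac{J-1}{2\lceil\log_2(1/\tau)\rceil}$$
indices whose diagonal entries have a common sign and have magnitudes in one dyadic interval $(\alpha,2\alpha]$. Replacing $g$ by $1-g$ if necessary makes the sign positive.

If $n\ge16$, then $\alpha\ge\tau$ and $2\beta<4\alpha/(J-1)\le\alpha/\sqrt n$. So Lemma E.1 applies, with $S,K\le2n$ and $T\le n^2/\tau^2$. Comparing it with (c) gives $\sqrt n\le C\log^p(n/\tau)$ for constants $C$ and $p$ that depend only on $g$.

Hence $n$, and with it $J$, is at most an integer $J_0(\tau)$ that is polylogarithmic in $1/\tau$. The same is true when $n<16$. Any subset of the indices of a star is again a star, so $g$ is $(J_0(\tau),J_0(\tau)+1)$-regular at scale $\tau$. This is (a). ∎
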